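# A Free Lunch for Compositional Generalization: Independent Rules Have Logarithmic Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Fu, Zhang, Lu and Zheng divide compositional generalization (CG) problems into two kinds. Under an independent rule mechanism (IRM), the transformations attached to different concepts commute. All other problems have generative effects. They solve the first kind by assuming that the transformations can be identified, and they leave the second open. We show that commutation alone is enough to infer which combinations have the same outcome. Consider $k$ concepts with a fixed number of values each, acting on a finite data space of any size. 1) For every IRM, equality of outcomes is defined by polynomial equations of degree $O(\log k)$ over an abelian group. 2) One learner, which knows nothing else about the task, never makes a wrong prediction. On any sequence of combinations it abstains at most $k^{O(\log k)}$ times, apart from first appearances of outcomes. 3) The guarantee survives generative effects confined to clusters of bounded size. Every connected pattern of $s$ interacting concepts can force $2^{\Omega(s)}$ examples. The main step is a theorem on subgroups of direct products of finite groups that is uniform in the groups.

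## 1 Introduction

With $k$ concepts of $n$ values each, there are $n^k$ combinations, and a training set contains very few of them. A common explanation of why generalization is still possible is that concepts act independently.

Fu et al. [1] make this explanation precise. After stating a No Free Lunch theorem for unrestricted rules, they single out the IRM, in which changes of different concepts commute. Their solvability theorem [1, Theorem 6.7] also assumes that the transformations can be recovered from the observed distributions. This is a strong requirement, since a bijection of a large space is not determined by its effect on a few distributions. Moreover, the transformations belonging to one concept need not commute with each other, so they can generate an arbitrarily complicated group.

We therefore ask: *does independence, with no other knowledge of the task, overcome the combinatorial explosion?* We obtain three results.

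**1) Low-degree theorem.** For fixed $n$, the coincidences among the outcomes of any IRM are described by an additive model with interactions of order $O(\log k)$. The order does not depend on the data space or on the transformations.

**2) Generalization bounds.** A single algorithm, based on integer linear algebra, learns these coincidences for every IRM with quasi-polynomial data and time. Its predictions are correct under any distribution shift.

**3) Generative effect.** Fu et al. propose either to remove generative effects by redefining the concepts or to model them directly. We prove a dichotomy for learners that know only which concepts may interact. Either merging boundedly many concepts removes the effects, or exponentially many examples are needed.

## 2 Motivation and Related Works

**Provable CG.** Most guarantees assume a functional form, such as an additive predictor [2], a known composition function [3], or an additive energy [4]. Uselis et al. [5] derive linear structure for embedding models that generalize compositionally. We derive an additive description from commutation alone. Our prediction task is related to the experiments of Pruthi et al. [6], who find that transformers trained on final outputs generalize mainly through compositions that have the same result.

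**Subgroups of products.** The closest mathematical work concerns constraint satisfaction. Cosets in powers of a fixed finite group are learnable, with bounds that grow with the group [7, 8]. Statements that are uniform in the group are known in two cases. In the terms of Theorem 4.1, degree one suffices for $n=2$ [9] and for $k\le3$ [10]. See [11] for the corresponding theorem on three-player XOR games. These results also cover infinite groups.

The degree-one statement fails for $(n,k)=(3,6)$ [9] and for $k=4$ [10]. For fixed $n\ge3$ and growing $k$, we know of no earlier subexponential sample bound that is independent of the groups. Appendix A credits the tools we use.

## 3 Problem Definition

### 3.1 Preliminary

**Notations.** Let $n\ge2$. A *combination* is a point $x\in[n]^k$. A *feature of order $j$* is an indicator $\mathbf 1[x_J=a]$ with $J\subseteq[k]$, $|J|=j$ and $a\in[n]^J$. The vector $\Psi_d(x)$ lists all features of order at most $d$, including the constant $1$.

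A function on a subset of $[n]^k$ has *degree at most $d$* if it is a rational linear combination of these features there. We view a pair $(x,y)$ as a point of $([n]^2)^k$, which defines $\Psi_d(x,y)$. Put
$$d(n,k)=8^{n^3}\lceil\log_2 2k\rceil .$$

### 3.2 Compositional Rules

**Definition 3.1.** A *rule* consists of a finite set $\mathcal Z$, a distribution $\mathbb P_0$ on it, and bijections $T_{i,a}$ of $\mathcal Z$ for $i\in[k]$ and $a\in[n]$. The *outcome* of $x$ is
$$\mathbb P_x=(T_{k,x_k}\circ\cdots\circ T_{1,x_1})_*\mathbb P_0 .$$
The rule is an *IRM* if $T_{i,a}$ and $T_{j,b}$ commute whenever $i\ne j$.

A learner observes $\mathbb P_x$ for $x$ in a support set $S$, as in the infinite-data setting of [1]. If $\mathbb P_0$ is a point mass, one sample per combination suffices.

**Remark 3.2.** We regard a sample as a pair $(x,z)$, with the rule acting on the content $z$. The tags give the disjoint supports required in [1]. Contents may coincide, as they do in [1, Example 6.11].

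**Remark 3.3.** Our upper bounds also hold for invertible affine maps of $\mathbb R^N$, for any $N$, if $\mathbb P_0$ is determined by its moments. Indeed, moments up to some order separate the finitely many outcomes, and the maps act linearly on these moment vectors. Form the ring generated by all entries, the inverse determinants, and the inverse of one nonzero coordinate of each nonzero difference of outcome vectors. Its quotient by a maximal ideal is a finite field. Reduction gives a finite rule with the same coincidences, and it preserves commutation.

## 4 Low-Degree Theorem

A map $g$ from a subset of $[n]^k$ to $G_1\times\cdots\times G_k$ is *coordinatewise* if the $i$-th entry of $g(x)$ depends only on $x_i$.

**Theorem 4.1.** *Let $G_1,\dots,G_k$ be any finite groups, let $g:[n]^k\to\prod_iG_i$ be coordinatewise, and let $Y$ be a coset of a subgroup of $\prod_iG_i$. Put $d=d(n,k)$. If $\Psi_d(x)$ is an integer combination of vectors $\Psi_d(y)$ with $g(y)\in Y$, then $g(x)\in Y$.*

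**Corollary 4.2.** *Let $d=d(n^2,k)$. For an IRM, let $\Lambda$ be the integer span of the vectors $\Psi_d(y,y')$ with $\mathbb P_y=\mathbb P_{y'}$. Then $\mathbb P_x=\mathbb P_y$ if and only if $\Psi_d(x,y)\in\Lambda$. Hence there are functions $\psi_J$ with values in an abelian group such that*
$$\mathbb P_x=\mathbb P_y\iff\sum_{|J|\le d}\psi_J(x_J,y_J)=0 .$$

**Proof Sketch.** The full proof is in Appendix B.

**Step 1:** Finite group theory reduces the theorem to showing that an abelian character of a subgroup of a product of $p$-groups has low degree in $x$. The nilpotency class of these groups is unbounded.

**Step 2:** Each concept partitions the combinations into at most $n$ blocks. We repeatedly replace the groups attached to partitions with the most blocks by groups attached to coarser partitions. A lemma on free Lie rings shows that the lost information consists of long commutators.

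**Step 3:** An interpolation lemma realizes all these commutators by one element of the commutator subgroup, on which the character vanishes. Commutators of length $O(\log k)$ suffice. After $n-1$ rounds one block remains, and the character is an explicit polynomial.

**Interpretation.** Low-order additivity is usually a modelling assumption. For equality of outcomes, it follows from independence. Enlarging the data space does not raise the order of interaction that is needed.

## 5 Generalization Bounds

Let $d=d(n^2,k)$, and let $D\le(kn^2+1)^d$ be the length of $\Psi_d(x,y)$. Put
$$B=D(1+\log_2D),$$
which is $k^{O(\log k)}$ for fixed $n$.

**The learner.** Compute the integer span $\Lambda_S$ of the vectors $\Psi_d(y,y')$ with $y,y'\in S$ and $\mathbb P_y=\mathbb P_{y'}$. Given $x$, output $\mathbb P_y$ if $\Psi_d(x,y)\in\Lambda_S$ for some $y\in S$. Otherwise abstain.

Call an abstention a *miss* if $\mathbb P_x$ already occurs on $S$. The other abstentions are unavoidable in general, because renaming unobserved points of $\mathcal Z$ can change the answer without changing the data.

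**Theorem 5.1.** *For every IRM, the following hold.*

1. *Every prediction is correct, for every $S$ and $x$.*
2. *If combinations arrive in any order, and each abstention adds its combination to $S$, there are at most $B$ misses in total.*
3. *If $m$ training combinations and one test combination are drawn independently from any distribution, the probability of a miss is at most $2B/(m+1)$.*

*Apart from equality tests between observed outcomes, a prediction takes time polynomial in $|S|$ and $D$.*

The learner also predicts outputs that have never appeared, when they are assembled from familiar attributes.

**Corollary 5.2.** *Suppose the output is a tuple of $p$ attributes. Suppose each is the outcome of an IRM and takes at most $q$ values on a set $U\subseteq[n]^k$. Then some $S\subseteq U$ with $|S|\le p(B+q)$ yields correct predictions on all of $U$, although up to $q^p$ outputs may occur. Such an $S$ is found by scanning $U$ in any order and keeping the abstentions.*

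**Compared with prior works.** Theorem 6.7 of [1] needs identifiability and a condition on the support. Theorem 5.1 needs neither, and its learner never reconstructs a transformation. Unlike the bounds in [7, 8], $B$ does not depend on the groups.

## 6 Generative Effect

**Definition 6.1.** Let $\Gamma$ be a graph on the concepts. A rule is *compatible with $\Gamma$* if $T_{i,a}$ and $T_{j,b}$ commute whenever $i$ and $j$ are distinct and non-adjacent. The concepts may be composed in any fixed order.

**Theorem 6.2.** *Let $s$ be the size of the largest component of $\Gamma$.*

1. *Theorem 5.1 holds for all compatible rules with $d=s\cdot d(n^{2s},k)$. The learner needs to know $s$ but not $\Gamma$.*
2. *If $s\ge3$, there are an order of composition, a set $X$ of $n^{\lfloor s/3\rfloor}$ combinations, and two outcomes such that every assignment of these outcomes to $X$ is realized by a compatible rule. For any learner with $m$ uniform examples from $X$, some such rule makes it err or abstain on a uniform point of $X$ with probability at least $\frac12(1-m/|X|)$.*

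**Corollary 6.3 (Dichotomy).** *Fix $n$ and a class of graphs closed under deleting vertices. If its components have bounded size, the compatible rules are learnable with $k^{O(\log k)}$ misses. Otherwise they require $2^{\Omega(k)}$ examples.*

**Remark 6.4.** The lower bound applies to a star, where a single concept violates independence. It also applies to a path, where each concept interacts with at most two others.

## 7 Conclusion

Commutation between concepts forces the coincidences among outcomes to have logarithmic degree. This gives one learner for all IRMs on finite spaces. Without assumptions on the form of the generative effects, the guarantee extends exactly as far as bounded regrouping of the concepts allows.

## 8 Limitation

The dependence on $n$ is very large, so the results concern fixed $n$ and growing $k$. We do not know whether $k^{O(\log k)}$ can be improved to a polynomial. The learner needs exact equality tests and cannot name an attribute value it has never seen. Our proof covers finite spaces and the affine rules of Remark 3.3, but not arbitrary bijections of infinite spaces.

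## Appendix A. Other Related Work

The learner is the lattice closure algorithm of [12], with abstentions as in [13]. Affine closures of degree-one features appear in [4], and the volume argument of Appendix C also appears in [10].

Isolating one factor of a direct product by iterated commutators is a known device [14]. The ordering in Lemma B.5 is the halving argument for recursive teaching [15]. Lemma B.1 is a Lie analogue of the Conca–Herzog description of products of linear ideals [16], and its complex is modelled on those for toric vector bundles [18]. Without depth conditions, intersections and symmetric commutators can differ by homotopy groups of spheres [17]. Appendix D uses Bennett's uncomputation [19].

## Appendix B. Low-Degree Theorem

### B.1 Preliminary: a lemma on free Lie rings

For a free abelian group $W$, let $\mathbb Z\langle W\rangle$ be its tensor ring and $L(W)=\bigoplus_jL^j(W)\subseteq\mathbb Z\langle W\rangle$ the free Lie ring. Write $\gamma_j$ for the lower central series. We use four published facts.

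- **Magnus–Witt** [20]. Let $G$ be free with abelianization $V$. The substitution $t\mapsto1+\bar t$ on generators sends an element of $\gamma_j(G)$ to $1+f+(\text{higher terms})$, with $f\in L^j(V)$. This identifies $\gamma_j/\gamma_{j+1}$ with $L^j(V)$, and commutators with brackets.
- **Lazard elimination** [20]. For $j\ge1$, the part of $L(P\oplus W)$ of degree $j$ in $W$ is $L^j(\mathbb Z\langle P\rangle\otimes W)$, naturally in $W$.
- **Dold–Kan** [21]. A chain complex $P$ gives a simplicial object $\mathrm{DK}(P)_q=\bigoplus_{[q]\twoheadrightarrow[i]}P_i$. Chain homotopies give simplicial homotopies, and any functor applied degreewise preserves the latter.
- **Curtis** [22; 23, Theorem 3.6]. If $A_\bullet$ is a free simplicial abelian group with $H_0=0$, then $H_q(L^j(A_\bullet))=0$ for $q\le\lceil\log_2j\rceil$.

Let $E$ be a finite nonempty set, and let $J$ range over its nonempty subsets. Fix an integer $C\ge2^{|E|}$ and put $c_J=3^{|J|}C$.

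**Lemma B.1.** *Let $V$ be free abelian of finite rank, with subgroups $V_e$ for $e\in E$. Put $V_J=\sum_{e\in J}V_e$, and suppose every $V/V_J$ is torsion-free. Suppose that, for each $J$, the element $f\in L(V)$ is a sum of brackets with at least $c_J$ entries from $V_J$.*

*Then $f$ is a sum of brackets of the following kind. Some entries carry one label $e\in E$, an entry labelled $e$ lies in $V_e$, and for every $J$ at least $c_J$ entries have labels in $J$.*

*Proof.* **Step 1: a resolution.** A *system* is a free abelian group $W$ with subgroups $W_J$ increasing in $J$. It is *monomial* if it has a basis such that each $W_J$ is spanned by basis elements.

Let $P_0=V\oplus\bigoplus_eV_e$, with $(P_0)_J=\bigoplus_{e\in J}V_e$. Map it to $Z_{-1}=V$ by summation. Inductively, let $Z_i=\ker(P_i\to Z_{i-1})$ and $(Z_i)_J=Z_i\cap(P_i)_J$, and put
$$P_{i+1}=Z_i\oplus\bigoplus_{J'}(Z_i)_{J'},\qquad(P_{i+1})_J=\bigoplus_{J'\subseteq J}(Z_i)_{J'} .$$
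Every $P_i$ is monomial. Each summation map $P_i\to Z_{i-1}$ is surjective, both on the whole group and on each $J$-subgroup.

Put $W_\bullet=\mathrm{DK}(P)$. Then $W_q=P_0\oplus\bar W_q$ is monomial. Here $P_0$ is a constant simplicial subgroup, with quotient $\bar W_\bullet=\mathrm{DK}(P/P_0)$. Call the basis elements of $\bar W_q$ *marked*.

For a system $W$ and a possibly empty chain $\chi$ of nonempty subsets of $E$, define $L_\chi(W)$ as follows. It is the quotient of $L(W)$ by the brackets having at least $c_J$ entries from $W_J$ for some $J\in\chi$. Let $M_{q,\chi}\subseteq L_\chi(W_q)$ be spanned by the brackets of basis elements with at most $2^{|E|}$ marked entries. These form a simplicial subgroup, with differential $\partial$.

**Step 2: the sequence $M_{|E|,\chi}\to\cdots\to M_{0,\chi}\to L_\chi(V)\to0$ is exact.** The chain $\chi$ filters every system. The successive quotients are free for $V$ and for each $P_i$. They are also free for $Z_i$, since they embed in those of $P_i$. Lifting adapted bases therefore splits every map $P_i\to Z_{i-1}$ compatibly with $\chi$.

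It follows that $P\simeq V[0]$ and $P/P_0\simeq Z_0[1]$, by homotopy equivalences that respect the filtration. In particular, $L_\chi(W_\bullet)$ resolves $L_\chi(V)$.

Filter $L_\chi(W_\bullet)/M_{\bullet,\chi}$ by the number $j>2^{|E|}$ of marks. The $j$-th quotient is the part of $L_\chi(P_0\oplus\bar W_\bullet)$ of degree $j$ in $\bar W_\bullet$. Up to homotopy, we may replace $\bar W_\bullet$ by $\mathrm{DK}(Z_0[1])$. After splitting the filtrations of $P_0$ and $Z_0$, Lazard elimination makes the result a direct summand of
$$L^j\big(\mathbb Z\langle P_0\rangle\otimes\mathrm{DK}(Z_0[1])\big).$$
By Curtis's theorem, this has no homology in degrees at most $|E|+1$. The same then holds for $L_\chi(W_\bullet)/M_{\bullet,\chi}$, and the long exact sequence proves the claim.

**Step 3: exactness in the other direction.** Let $M_q^p=\bigoplus_{|\chi|=p}M_{q,\chi}$. Alternating sums of the quotient maps give a differential $\delta:M_q^p\to M_q^{p+1}$ that commutes with $\partial$. We claim that $\delta$ is exact at every $p\ge1$.

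The complex splits according to the multiset of basis elements in a bracket. Fix a multiset, let $\mu_J$ count its members in $(W_q)_J$, and call $J$ *deficient* if $\mu_J<c_J$. The corresponding summand is the augmented cochain complex of the poset of deficient sets, with constant coefficients.

The count of unmarked members is subadditive in $J$. So, for incomparable deficient sets $J$ and $J'$,
$$\mu_{J\cup J'}\le\mu_J+\mu_{J'}+2^{|E|}<c_J+c_{J'}+C\le c_{J\cup J'} .$$
The poset is thus empty or has a greatest element. In the first case the summand is concentrated at $p=0$. In the second case it is exact.

**Step 4: a diagram chase.** The hypothesis says that $f$ vanishes in every $L_{\{J\}}(V)$. Lift it to $f_0\in M_0^0=L(P_0)$. Step 2 gives, successively, elements $f_p\in M_p^p$ with $\partial f_p=\delta f_{p-1}$ for $1\le p\le|E|$. Chains have at most $|E|$ members, so $\delta f_{|E|}=0$.

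If $p\ge1$ and $\delta f_p=0$, Step 3 gives $f_p=\delta h$. Replacing $f_{p-1}$ by $f_{p-1}-\partial h$ makes $\delta f_{p-1}=0$ and leaves its boundary unchanged. Descending, we obtain a lift $f_0$ of $f$ with $\delta f_0=0$. Every multiset occurring in this lift has $\mu_J\ge c_J$ for all $J$. Label the entries from the summand $V_e$ of $P_0$ by $e$, and map to $L(V)$. ∎

### B.2 Factors

Fix a nonempty $X\subseteq[n]^k$, and let $F$ be the free group on $X$. Let $N(y,y')$ be the normal closure of $y^{-1}y'$. For a partition $\sigma$ of $X$, let $R_\sigma$ be the product of the $N(y,y')$ with $y,y'$ in a common block.

Let $\mathcal A=\bigoplus_{0\le j<c}\mathcal A_j$ be a graded ring whose additive group is free of finite rank. We call $j$ the *weight*. A map from a subset of $X$ to $\mathcal A$ is *$\kappa$-adapted* if the coordinates of its weight-$j$ component have degree at most $\kappa j$, for all $j$. Constant maps are adapted, and so are products of adapted maps.

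Suppose $h\in1+\mathcal A_{\ge j}$ with $j\ge1$, and $f$ is integer-valued of degree at most $\kappa j$. Then
$$h^{f(x)}=\sum_u\binom{f(x)}u(h-1)^u\quad\text{is $\kappa$-adapted.}\tag{1}$$

**Definition B.2.** A *$(\kappa,c)$-factor* is a triple $(\sigma,\mathcal A,\theta)$, with $\mathcal A$ as above, such that:

- $\sigma$ coarsens the partition of $X$ by the value of some concept;
- $\theta:F\to\mathcal A^\times$ is a homomorphism with nilpotent image;
- $x\mapsto\theta(x)$ is $\kappa$-adapted on each block of $\sigma$.

A factor remains a factor when $\kappa$ or $c$ increases. Factors with the same partition can be merged by taking their direct product. The weight-zero part of $\theta$ is constant on blocks, so
$$\theta(R_\sigma)\subseteq1+\mathcal A_{\ge1},\qquad\theta(\gamma_c(R_\sigma))=1.\tag{2}$$

**Lemma B.3.** *Given a factor, choose a point $x_b$ in each block $b$. There are weights $1\le\omega_\alpha<c$, elements $h_\alpha\in\theta(R_\sigma)\cap(1+\mathcal A_{\ge\omega_\alpha})$, and functions $f_\alpha:X\to\mathbb Z$ of degree at most $\kappa\omega_\alpha$ on each block, such that*
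$$\theta(x)=\theta(x_b)\,h_1^{f_1(x)}\cdots h_q^{f_q(x)}\qquad(x\in b).$$

*Proof.* Put $H_j=\theta(R_\sigma)\cap(1+\mathcal A_{\ge j})$. The weight-$j$ component embeds $H_j/H_{j+1}$ in $\mathcal A_j$. Choose the $h_\alpha$ of weight $j$ to lift a basis of this quotient.

Start with $a_1(x)=\theta(x_b)^{-1}\theta(x)$. Suppose $a_j:b\to H_j$ is adapted. Its coordinates $f_\alpha$ in $H_j/H_{j+1}$ are rational linear functions of its weight-$j$ component, so they have degree at most $\kappa j$. By (1), the map
$$a_{j+1}=\Big(\prod_{\omega_\alpha=j}h_\alpha^{f_\alpha}\Big)^{-1}a_j$$
is adapted, and it takes values in $H_{j+1}$. The process ends because $H_c=1$. ∎

### B.3 Passing to coarser partitions

For a list of normal subgroups of $F$, let $[\![A_1,\dots,A_q]\!]$ be the product of their iterated commutator subgroups, over all orders and bracketings. The relations $[A,A']\le A\cap A'$ and $[AA',A'']=[A,A''][A',A'']$ give two rules:

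- Enlarging or deleting an entry enlarges the subgroup.
- The subgroup distributes over products in each entry.

Also, if $c$ entries lie in $R_\sigma$, the subgroup lies in $\gamma_c(R_\sigma)$.

For a pair $e$ of blocks of $\sigma$, let $\sigma/e$ be the partition that merges them. Let $\Sigma_\sigma$ be the list $(R_{\sigma/e})_e$ over all such pairs. A superscript $\times j$ means that an entry or list is repeated $j$ times.

**Lemma B.4.** *Let $(\sigma,\mathcal A,\theta)$ be a $(\kappa,c)$-factor with $\ell\ge2$ blocks, where $c\ge2^{n^2}$. There are finitely many $(\kappa+1,8^{n^2}c)$-factors, each with fewer than $\ell$ blocks, such that every $w\in F$ in all their kernels satisfies*
$$\theta(w)\in\theta\big([\![\Sigma_\sigma^{\times4c}]\!]\big).$$

*Proof.* **The new factors.** Apply Lemma B.3. Let $G$ be free on letters $t_b$ and $s_\alpha$, and define $\eta:F\to G$ by
$$\eta(x)=t_b\,s_1^{f_1(x)}\cdots s_q^{f_q(x)}\qquad(x\in b).$$
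Define $\xi:G\to F$ by sending $t_b$ to $x_b$ and $s_\alpha$ to a preimage of $h_\alpha$. Then $\theta\xi\eta=\theta$. Let $\nu$ bound the nilpotency class of $\theta(F)$.

Let $V$ be the abelianization of $G$, and let $E$ be the set of pairs of blocks. For $e=\{b,b'\}$, put $V_e=\mathbb Z(\bar t_{b'}-\bar t_b)$. Take $C=4c$ in the definition of $c_J$.

View each nonempty $J\subseteq E$ as a graph on the blocks, and choose a root in each component. Then $V$ has a basis consisting of:

- the elements $\bar s_\alpha$;
- the elements $\bar t_b$ for the roots $b$;
- the differences $\bar t_{b'}-\bar t_b$, where $b'$ is a non-root with root $b$.

The differences form a basis of $V_J$, so $V/V_J$ is torsion-free.

The *$s$-weight* of a monomial is the sum of $\omega_\alpha$ over its letters $\bar s_\alpha$. Let $\mathcal A^J$ be the quotient of $\mathbb Z\langle V\rangle$ by the monomials in this basis that have length greater than $\nu$, or $s$-weight at least $c$, or at least $c_J$ difference letters. Grade it by $s$-weight plus the number of difference letters. All weights are less than $c+c_J\le8^{n^2}c$.

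Let $\rho_J:G\to(\mathcal A^J)^\times$ be the Magnus substitution, and put $\theta_J=\rho_J\eta$. Its image is nilpotent. By (1), it is $\kappa$-adapted on each block of $\sigma$.

Let $\sigma/J$ merge the blocks within each component of $J$. The weight-zero part of $\theta_J(x)$ is $1+\bar t_b$ for the root $b$, so it is constant on the blocks of $\sigma/J$. Indicators of blocks of $\sigma$ have degree at most one. Hence, for $j\ge1$, the weight-$j$ part has degree at most $\kappa j+1\le(\kappa+1)j$. The triples $(\sigma/J,\mathcal A^J,\theta_J)$ are the required factors.

**Their common kernel.** Let $I=\bigcap_J\ker\rho_J$. Consider two types of iterated commutator in $G$.

(a) The entries are generators, with total $s$-weight at least $c$.

(b) The entries are generators or elements $t_b^{-1}t_{b'}$ labelled $\{b,b'\}$, and for every $J$ at least $c_J$ labels lie in $J$.

In a filtered ring, the commutator of units congruent to $1$ to orders $i$ and $j$ is congruent to $1$ to order $i+j$. So both types lie in $I$, and $\theta\xi$ kills type (a).

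Let $g\in I\cap\gamma_j(G)$ with $j\le\nu$, and let $f\in L^j(V)$ be its leading term. Write $f=f'+f''$, where $f'$ collects the terms of $s$-weight at least $c$. Then $f'$ is the leading term of a product of type (a) commutators and their inverses.

Since $\rho_J(g)=1$, every monomial of $f''$ has at least $c_J$ difference letters in the basis for $J$. The subgroup $L(V)$ of the tensor ring is multigraded, so $f''$ satisfies the hypothesis of Lemma B.1. Therefore $f''$ is the leading term of a product of type (b) commutators and their inverses.

Dividing $g$ by these products leaves an element of $I\cap\gamma_{j+1}(G)$. By induction, the two types generate $I$ modulo $\gamma_{\nu+1}(G)$, which $\theta\xi$ kills.

Finally, $\xi$ sends an entry labelled $e$ into $R_{\sigma/e}$. It therefore sends type (b) into $[\![\Sigma_\sigma^{\times4c}]\!]$. If every $\theta_J$ kills $w$, then $\eta(w)\in I$, and $\theta(w)=\theta\xi\eta(w)$ has the required form. ∎

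### B.4 Interpolation by commutators

**Lemma B.5.** *Consider $m$ different partitions $\sigma$, each with at most $\ell$ blocks, where $\ell\ge2$. Let each carry a $(\kappa,c)$-factor $\theta_\sigma$, with $c\ge2\log_2m$. Suppose $w\in F$ satisfies*

- *$\theta_\sigma(w)\in\theta_\sigma([\![\Sigma_\sigma^{\times4c}]\!])$ when $\sigma$ has $\ell$ blocks;*
- *$\theta_\sigma(w)=1$ otherwise.*

*Then some $u\in[F,F]$ has $\theta_\sigma(u)=\theta_\sigma(w)$ for all $\sigma$.*

*Proof.* For $Y\subseteq X$, let $N(Y)$ be the list of the $N(y,y')$ over all pairs in $Y$. A *transversal* of $\sigma$ contains exactly one point of each block. We use two observations.

(i) If $Y$ is a transversal of $\sigma$, replacing $N(Y)$ by $\Sigma_\sigma$ inside $[\![\cdots]\!]$ enlarges the subgroup. If $Y$ has two points in one block, so does replacing $N(Y)$ by the single entry $R_\sigma$.

(ii) If $Y$ is a transversal, each $R_{\sigma/e}$ equals $R_\sigma N(y,y')$ for the corresponding pair in $Y$. Hence
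$$[\![\dots,\Sigma_\sigma]\!]\le[\![\dots,N(Y)]\!]\cdot[\![\dots,R_\sigma]\!].$$

For $\sigma$ with $\ell$ blocks, define normal subgroups of $\theta_\sigma(F)$ by
$$H_\sigma(j,i)=\prod_{W_1,\dots,W_j}\theta_\sigma\Big([\![N(W_1),\dots,N(W_j),\,R_\sigma^{\times i},\,\Sigma_\sigma^{\times(4c-3j-i)}]\!]\Big).$$
Here $0\le j\le c$, $0\le i\le4c-3j$, and the $W_t$ range over the $(\ell+1)$-element subsets of $X$. Put $H_\sigma(j)=\prod_iH_\sigma(j,i)$.

Every $W_t$ has two points in one block. By (2), $H_\sigma(j,i)=1$ whenever $i+j\ge c$. In particular $H_\sigma(c)=1$, while $\theta_\sigma(w)\in H_\sigma(0)$.

**Claim 1.** *If $j<c$ and $i\ge1$, then $H_\sigma(j,i)\le H_\sigma(j+1)$.*

We use downward induction on $i$, and may assume $i+j<c$. At least two copies of $\Sigma_\sigma$ are then present. Expand one entry $R_\sigma$ as a product of subgroups $N(y,y')$, with $y\ne y'$ in a common block. For each of these, choose a set $Y_0$ with one point from every other block.

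Apply (ii) to two copies of $\Sigma_\sigma$, with the transversals $Y_0\cup\{y\}$ and $Y_0\cup\{y'\}$. The main term contains the list $N(Y_0\cup\{y,y'\})$, so it lies in $H_\sigma(j+1,i-1)$. By (i), the other terms lie in $H_\sigma(j,i+1)$. This proves the claim.

Now let $j<c$, and let $Y_1,\dots,Y_{4c-3j}$ be transversals of $\sigma$. Put
$$Q=\prod_{W_1,\dots,W_j}[\![N(W_1),\dots,N(W_j),N(Y_1),\dots,N(Y_{4c-3j})]\!]\le[F,F].$$

**Claim 2.** *We have $H_\sigma(j)\le\theta_\sigma(Q)H_\sigma(j+1)$. For another partition $\tau$ in the family:*

- *if $\tau$ has $\ell$ blocks, then $\theta_\tau(Q)\le H_\tau(j)$;*
- *if in addition some $Y_t$ is not a transversal of $\tau$, then $\theta_\tau(Q)\le H_\tau(j+1)$;*
- *if $\tau$ has fewer than $\ell$ blocks, then $\theta_\tau(Q)=1$.*

For the first assertion, apply (ii) to each copy of $\Sigma_\sigma$ in turn. Together with (i), this gives $H_\sigma(j,0)\le\theta_\sigma(Q)H_\sigma(j,1)$. Now use Claim 1.

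If $\tau$ has $\ell$ blocks and exactly $i$ of the $Y_t$ are not transversals of it, then (i) gives $\theta_\tau(Q)\le H_\tau(j,i)$. Claim 1 again applies. If $\tau$ has fewer blocks, every $Y_t$ supplies an entry contained in $R_\tau$, and (2) applies.

**Claim 3.** *The partitions with $\ell$ blocks can be ordered so that each $\sigma$ has a set of at most $2\log_2m$ transversals that no earlier partition shares in full.*

While at least two candidates remain, choose a pair $y,y'$ that some candidates merge and others separate. Keep the smaller side. After at most $\log_2m$ pairs, one partition $\sigma$ remains.

For each chosen pair that $\sigma$ separates, take a transversal containing both points. For each that it merges, take two transversals $Y_0\cup\{y\}$ and $Y_0\cup\{y'\}$. A partition with $\ell$ blocks that shares all these transversals agrees with $\sigma$ on every chosen pair. So no other candidate shares them all. Put $\sigma$ last and repeat with the rest.

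**Construction of $u$.** We proceed in stages $j=0,\dots,c-1$. At the start of stage $j$, we have $\theta_\sigma(w)\in H_\sigma(j)$ for all $\sigma$ with $\ell$ blocks.

Visit these partitions in the order of Claim 3. At $\sigma$, form $Q$ from a list of transversals that includes those of Claim 3. This is possible because $4c-3j\ge c\ge2\log_2m$. By Claim 2, we can multiply $w$ by an element of $Q$ to obtain $\theta_\sigma(w)\in H_\sigma(j+1)$.

This operation keeps the images for earlier partitions $\tau$ in $H_\tau(j+1)$ and those for later partitions in $H_\tau(j)$. The images for partitions with fewer blocks stay trivial. After the last stage all images are trivial, and we have multiplied only by elements of $[F,F]$. ∎

### B.5 Characters have low degree

**Proposition B.6.** *Let $K$ be a subgroup of a product of $k$ finite groups, and let $g:X\to K$ be coordinatewise. Let $\varphi$ be a homomorphism from $K$ to an abelian $p$-group. Put $d=d(n,k)$. If integers $r_x$ satisfy $\sum_xr_x\Psi_{d-1}(x)=0$, then $\sum_xr_x\varphi(g(x))=0$.*

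*Proof.* **Reduction to solvable groups.** Suppose $K$ is not solvable. Let $\Delta$ be minimal among its non-solvable normal subgroups. Then $\Delta$ is perfect, so $\varphi(\Delta)=0$. Let $K_0$ be the normal subgroup of elements that centralize $\Delta$ modulo the solvable radical of $K$.

The group $\Delta K_0/K_0$ is nontrivial and perfect. It therefore does not lie in the Frattini subgroup of $K/K_0$, which is nilpotent. So some proper subgroup $K'\ge K_0$ has $K'\Delta=K$. For each coset $hK_0$, choose $e(hK_0)\in\Delta$ that carries it into $K'$ by right multiplication. Put
$$g'(x)=g(x)\,e(g(x)K_0)\in K' .$$

We check that $g'$ is coordinatewise. Let $N_i$ be the kernel of the $i$-th projection of $K$. If $\Delta\le N_i$, the $i$-th entry is unchanged. Otherwise $[N_i,\Delta]\le N_i\cap\Delta$ is solvable by minimality, so $N_i\le K_0$. Then $g(x)K_0$ depends only on $x_i$, and so does the $i$-th entry of $g'(x)$.

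Since $\varphi g'=\varphi g$, we may replace $K$ by $K'$. We repeat until $K$ is solvable.

**Reduction to $p$-groups.** By Hall's theorem, $K=PP'$, with $P$ a Sylow $p$-subgroup and $P'$ a subgroup of order prime to $p$. Write $g(x)=u(x)v(x)$ accordingly. The $i$-th projections of $P$ and $P'$ intersect trivially, so the $i$-th entry of $g(x)$ determines that of $u(x)$.

Thus $u$ is coordinatewise, and $\varphi u=\varphi g$. We may assume that $K$ and its projections $G_i$ are $p$-groups.

**Elimination.** Extend $g$ to a homomorphism $F\to K$. Call a finite family of factors *sufficient* if $\varphi g$ vanishes on their common kernel. The $k$ coordinate maps form a sufficient family. For the $i$-th map we use the partition by $x_i$ and the ring $\mathbb Z[G_i]$, placed in weight zero. We regard these as $(1,c)$-factors with
$$c=4^{n^2}\lceil\log_22k\rceil\ge\max\{2^{n^2},\,2\log_2(kn^n)\}.$$

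Suppose all partitions in a sufficient family have at most $\ell$ blocks, where $\ell\ge2$. Merge factors with the same partition, so that at most $kn^n$ remain. Replace each factor with $\ell$ blocks by the factors of Lemma B.4.

The new family is sufficient. Indeed, if it kills $w$, Lemma B.5 gives $u\in[F,F]$ such that the old family kills $wu^{-1}$. Then $\varphi g(w)=\varphi g(u)=0$.

After $n-1$ rounds and a final merge, we have a single sufficient $(n,c^*)$-factor $\theta$ with one block, where
$$c^*=2^{3n^3-n^2}\lceil\log_22k\rceil .$$
So $\varphi g=\bar\varphi\theta$ for a homomorphism $\bar\varphi$ on $\theta(F)$. Lemma B.3 gives
$$\varphi(g(x))=\varphi(g(x_b))+\sum_\alpha f_\alpha(x)\,\bar\varphi(h_\alpha),$$
with integer-valued $f_\alpha$ of degree at most $nc^*\le d-1$. The hypothesis gives $\sum_xr_x=0$ and $\sum_xr_xf_\alpha(x)=0$, which proves the proposition. ∎

### B.6 Proof of Theorem 4.1 and Corollary 4.2

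*Proof of Theorem 4.1.* After multiplying $g$ by a constant, we may assume that $Y$ is a subgroup. Write
$$\Psi_d(x)=\sum_{y\in X_0}\lambda_y\Psi_d(y),\qquad\lambda_y\in\mathbb Z,\quad g(X_0)\subseteq Y,\tag{3}$$
and suppose $g(x)\notin Y$. Let $K$ be generated by $g(x)$ and $g(X_0)$. Let $H$ be a maximal subgroup of $K$ containing $K\cap Y$. Then $g(x)\notin H$.

The action of $K$ on $\Omega=K/H$ is primitive. Choose a minimal set $J\subseteq[k]$ such that it factors through the projection to the coordinates in $J$.

If $|J|\le2$, apply (3) to the feature that fixes these coordinates at $x_J$. This gives $y\in X_0$ with $y_J=x_J$. Then $g(x)$ and $g(y)$ act identically, so $g(x)\in H$, a contradiction.

We may therefore assume $1,2,3\in J$. For $i=1,2,3$, let $A_i\le\operatorname{Sym}(\Omega)$ be the image of the normal subgroup of elements that are trivial on $J\setminus\{i\}$. Each $A_i$ is nontrivial by minimality, and hence transitive. The three groups commute pairwise.

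The centralizer of a transitive group acts freely, so it has order at most $|\Omega|$. Thus $A_1$ and $A_2$ both equal the centralizer of $A_3$. It follows that $A_1$ is abelian, regular and self-centralizing. A regular normal subgroup of a primitive group is minimal normal, so $A_1$ is a $p$-group for some prime $p$.

Let $N$ be the kernel of the first projection of $K$. Its image centralizes $A_1$. The action therefore gives a homomorphism $\varphi:N\to A_1$ with kernel $N\cap H$.

Let $X_1=\{y\in X_0:y_1=x_1\}$. Multiply each feature of order at most $d-1$ by the indicator that the first concept equals $x_1$. Applying (3) to these products gives
$$\Psi_{d-1}(x)=\sum_{y\in X_1}\lambda_y\Psi_{d-1}(y).$$
In particular, there is some $y^0\in X_1$. The map $g'(y)=g(y^0)^{-1}g(y)$ is coordinatewise on $X_1\cup\{x\}$ and takes values in $N$. We have $\varphi g'=0$ on $X_1$, but $\varphi g'(x)\ne0$. This contradicts Proposition B.6. ∎

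*Proof of Corollary 4.2.* Let $G_i$ be generated by the $T_{i,a}$. By the IRM property, $\prod_iG_i$ acts on distributions. We have $\mathbb P_x=\mathbb P_y$ exactly when $(T_{i,y_i}^{-1}T_{i,x_i})_i$ lies in the stabilizer of $\mathbb P_0$.

Theorem 4.1, with alphabet $[n]^2$, gives the first assertion. For the second, let $\psi_J(a)$ be the class in $\mathbb Z^D/\Lambda$ of the basis vector indexed by the feature $(J,a)$. ∎

## Appendix C. Generalization Bounds

*Proof of Theorem 5.1.* Since $\Lambda_S\subseteq\Lambda$, part 1 follows from Corollary 4.2.

Next we bound strictly increasing chains of lattices spanned by vectors in $\{0,1\}^D$. Refine such a chain so that it starts at $0$ and adds one vector at a time. Track the covolume of each lattice in its real span. It starts at $1$ and is always at least $1$.

At most $D$ steps raise the rank, and each multiplies the covolume by at most $\sqrt D$. Every other step divides it by at least $2$. So there are at most $D+\frac D2\log_2D\le B$ steps. Each miss strictly enlarges $\Lambda_S$, which proves part 2.

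For part 3, consider all $m+1$ draws. By the chain bound, their lattice is generated by at most $B$ of its pair vectors, and these involve at most $2B$ draws. Holding out any other draw leaves the lattice unchanged, so it causes no miss. Exchangeability gives the bound.

Finally, membership in an integer lattice is decided in polynomial time using the Hermite normal form. ∎

*Proof of Corollary 5.2.* Run one learner per attribute, and add a combination to $S$ whenever some learner abstains. Each learner has at most $B$ misses and at most $q$ other abstentions. The lattices only grow, so earlier predictions remain available. ∎

## Appendix D. Generative Effect

*Proof of Theorem 6.2.* **1) Upper bound.** Treat each component of $\Gamma$ as one concept with at most $n^s$ values. Its transformations are the ordered products of those of its members. Transformations from different components commute, so this is an IRM with the same outcomes. A feature of order $j$ in the new concepts is a feature of order at most $sj$ in the old ones. Corollary 4.2 and Appendix C now apply.

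**2) Lower bound.** Put $h=\lfloor s/3\rfloor$. Take a spanning tree of a largest component. Root it at a centroid $v_0$, so that every branch at $v_0$ has at most $s/2$ vertices.

The branches can be divided into two groups $I$ and $O$, each with at least $h$ vertices. If one branch has at least $h$ vertices, take it as $I$. Otherwise add branches to $I$ until its size first reaches $h$, at which point it is at most $2h-2$. In both cases at least $h$ vertices remain for $O$.

Choose $n^h$ distinct assignments $u$ of values to $I$, and pair them with distinct assignments $\iota(u)$ to $O$. Let $x^u$ equal $u$ on $I$, $\iota(u)$ on $O$, and $1$ elsewhere. Let $X=\{x^u\}$, and fix any labelling $\lambda:X\to\{0,1\}$.

A point of $\mathcal Z$ consists of one register for each tree vertex. The root register holds a bit. Every other register is blank or holds an assignment to the subtree of its vertex. Initially the bit is $0$ and the other registers are blank.

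Concept $v$ will act only on its own register and those of its children. Non-adjacent concepts then act on disjoint registers, so they commute. We specify injective partial maps on these registers and extend each to a bijection.

- For $v\ne v_0$ and $a\in[n]$, the map $\mathrm{gather}_{v,a}$ applies when $v$ is blank and all its children are full. It blanks the children and stores their assignments in $v$, together with $v\mapsto a$.
- For $v\in I$, put $T_{v,a}=\mathrm{gather}_{v,a}$. For $v\in O$, put $T_{v,a}=\mathrm{gather}_{v,a}^{-1}$.
- The root map is the same for every value. It applies when the bit is $0$, the root's children in $I$ jointly hold a chosen $u$, and its children in $O$ are blank. It blanks the former, distributes $\iota(u)$ over the latter, and sets the bit to $\lambda(x^u)$. It is injective because $\iota$ is.
- Concepts outside the tree act as the identity.

Apply the concepts in $I$ from the leaves upward, then $v_0$, and then those in $O$ downward. On $x^u$, the final state has bit $\lambda(x^u)$ and all other registers blank. Thus every labelling is realized with the same two outcomes.

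For a uniformly random $\lambda$, the label of an unseen point is independent of the training data. A test point is unseen with probability at least $1-m/|X|$. Averaging over $\lambda$ gives the stated bound. ∎

*Proof of Corollary 6.3.* If the components have bounded size, apply part 1. Otherwise the class contains a connected graph on $k$ vertices for every $k$, obtained from a large component by repeatedly deleting a leaf of a spanning tree. Apply part 2 with $s=k$. ∎
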